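# Horizon Adaptation for Nonlinear Model Predictive Control with an Unknown Controllability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a horizon adaptation rule for nominal model predictive control with exact optimization, a viable constraint set and no terminal conditions. We assume that the infinite horizon value is bounded by a $\mathcal K_\infty$ function $B$ of the minimal stage cost, but the rule does not know $B$. With the minimal stage cost as the measure of the state, the closed loop is uniformly globally asymptotically stable. If $B$ is linear with unknown slope $\gamma$, a prescribed degree of suboptimality $\overline\alpha$ holds from some finite time on, the cost ratio is at most linear in $\gamma$ at all times, and the horizons obey an explicit bound of order $\gamma(1+|\ln(1-\overline\alpha)|)$. We prove worst case converses for deterministic controllers with finite lookahead. The linear growth of the cost ratio is unavoidable, the horizon bound is optimal up to an additive $4\gamma+2$ for $\overline\alpha\ge1/2$, and memory is necessary. We also characterize the classes of nonlinear bounds on which a prescribed degree can eventually be attained.

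## 1. Introduction

Nonlinear model predictive control (NMPC) replaces an infinite horizon optimal control problem by a sequence of problems on finite horizons. Stability can be enforced by terminal constraints and costs [14]. Without them, it follows from a controllability bound once the horizon is long enough [6, 7, 8, 10]. The required length depends on that bound, which is rarely available. It is therefore natural to select the horizon online.

Pannek [15], see also [9], accepts a horizon whenever a relaxed Lyapunov inequality holds with a prescribed $\overline\alpha$. His main result [15, Theorem 7] converts these local tests into a closed loop estimate under two further hypotheses. The horizons must have a maximum $N^\star$, and [15, Assumption 6] must hold, which in effect postulates that the value function for $N^\star$ decreases along the closed loop. The algorithm does not enforce this, and the resulting degree can lie far below $\overline\alpha$.

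Runtime certificates based on variants of the same inequality are given by Giselsson [3] and by Pannek and Worthmann [16]. Krener [11] adapts the horizon with the help of a local control Lyapunov function. Closest to our work are the stopping criteria of Granzotto et al. [4], see also [5]. Under a $\mathcal K_\infty$ bound $B$ on the infinite horizon value, [4] proves semiglobal practical stability. Under a linear bound, it proves exponential stability and a cost estimate. In both cases the stopping tolerance must be small in terms of $B$.

Our aim is to remove the need for this knowledge. We replace both extra hypotheses of [15] by the mere existence of $B$, and we replace the fixed test by one that is tightened along the closed loop. This yields global asymptotic stability for every $B$. If the growth order of $B$ at zero has a known upper bound, as it has for linear $B$, we also obtain the full degree $\overline\alpha$ after a finite time. A transient loss remains when the initial guess of the controllability constant is too small. We show that no deterministic controller with finite lookahead can avoid it in the worst case.

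Several ingredients have precedents. The shortening step comes from [15, Theorem 9], and the use of the last predicted stage cost as a certificate comes from [4]. Enforced geometric decrease is familiar from contractive NMPC [1]. Raising an estimate until it is no longer contradicted is standard in universal adaptive control [13] and, as the doubling trick, in online learning [2].

Section 2 fixes the setting. Section 3 contains the algorithm and the main theorem, and Section 4 the converse results. Two examples follow in Section 5, and Section 6 concludes.

## 2. Setup and Preliminaries

Consider the system
$$x(n+1)=f(x(n),u(n)),\qquad x(0)=x_0,$$
with state constraint set $\mathbb X$, control set $\mathbb U$ and stage cost $l:\mathbb X\times\mathbb U\to[0,\infty)$. A control sequence is admissible if its trajectory $x_u(\cdot,x)$ stays in $\mathbb X$. For $N\in\mathbb N_0\cup\{\infty\}$ let
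$$V_N(x)=\inf_{u\text{ admissible}}\ \sum_{k=0}^{N-1}l(x_u(k,x),u(k)).$$
As in [15], we assume throughout that every $x\in\mathbb X$ has an admissible control value and that the infimum is attained for finite $N$. Then $0=V_0\le V_1\le\dots\le V_\infty$, and $V_1$ is the minimal stage cost.

We call a minimizer for finite $N\ge1$ a *plan* of length $N$, and the last summand of its cost the *final stage cost*. Deleting the first element of a plan of length $N\ge2$ leaves a plan for the successor state with the same final stage cost.

At time $n$, an adaptive scheme applies the first element $u(n)$ of a plan of length $N_n$. With $l_n:=l(x(n),u(n))$, this gives
$$V_{N_n}(x(n))=l_n+V_{N_n-1}(x(n+1)).\tag{1}$$
The remaining closed loop cost is $V^{\rm cl}(n):=\sum_{j\ge n}l_j$. We say that the closed loop has *degree $\alpha$ at time $n$* if $\alpha V^{\rm cl}(n)\le V_\infty(x(n))$.

As usual, $\mathcal K_\infty$ denotes the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

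**Assumption 1.** There exists $B\in\mathcal K_\infty$ with $V_\infty(x)\le B(V_1(x))$ for all $x\in\mathbb X$.

This is implied by [4, Standing Assumption 1]. If it holds with $B(r)=\gamma r$ and $\gamma>1$, the problem is called *cost controllable with constant $\gamma$*. We then write $q:=1-1/\gamma$ and note that $1/\ln(1/q)\le\gamma$.

The following estimates are known, see [4, Proposition 1 and Theorem 3] and, for the geometric rate, [12].

**Lemma 2.** *Under Assumption 1, the final stage cost $\tau$ of any plan of length $N$ at $x$ satisfies*
$$\tau\le V_N(x)-V_{N-1}(x),\qquad V_\infty(x)\le V_N(x)-\tau+B(\tau).\tag{2}$$
*If the problem is cost controllable with constant $\gamma$, then*
$$V_\infty-V_{N-1}\le\gamma\,(V_N-V_{N-1}),\qquad V_\infty-V_N\le q^NV_\infty.\tag{3}$$

*Proof.* The first $N-1$ stages of the plan cost $V_N(x)-\tau$, which is at least $V_{N-1}(x)$. They lead to a state $y$ with $V_1(y)\le\tau$, hence $V_\infty(y)\le B(\tau)$. This proves (2).

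In the linear case, (2) gives $V_\infty-V_N\le(\gamma-1)(V_N-V_{N-1})$. This is equivalent both to the first inequality in (3) and to $V_\infty-V_N\le q(V_\infty-V_{N-1})$. Induction completes the proof. ∎

## 3. Adapting the Optimization Horizon

We begin with the test used in [15],
$$V_{N_n}(x(n))\ge V_{N_n}(x(n+1))+\overline\alpha\,l_n.\tag{4}$$
Taking $V_\infty$ as a common Lyapunov function, in the spirit of [4], shows what it can deliver.

**Proposition 3.** *Let the problem be cost controllable with constant $\gamma$, and let $\overline\alpha\in(0,1)$ satisfy $\alpha_C:=1-\gamma(1-\overline\alpha)>0$. If (4) holds for all $n$, with bounded or unbounded horizons, then $\alpha_CV^{\rm cl}(n)\le V_{N_n}(x(n))$ for all $n$.*

*Proof.* By (1) and (4), $(V_{N_n}-V_{N_n-1})(x(n+1))\le(1-\overline\alpha)l_n$. Hence (3) and (1) give
$$V_{N_{n+1}}(x(n+1))\le V_\infty(x(n+1))\le V_{N_n}(x(n))-\alpha_Cl_n.$$
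Summation proves the claim. ∎

Example 10 shows that this constant is nearly sharp, and that (4) admits nonconvergent closed loops once $(\gamma-4)(1-\overline\alpha)\ge1$. So no choice of $\overline\alpha<1$ makes (4) safe when $\gamma$ is unknown.

The algorithm below treats $g\,\omega(\tau)$ as an estimate of the cost beyond the horizon. Here $\tau$ is the final stage cost, $\omega$ is a design function, and $g$ is doubled when a later computation contradicts the estimate. The default parameters are $\omega(r)=r$ and $\hat\gamma=1$.

**Algorithm 4.** Choose $\overline\alpha\in(0,1)$, $\hat\gamma>0$ and $\omega\in\mathcal K_\infty$, and put $\beta:=(1-\overline\alpha)/(2\overline\alpha)$. The plan selected at time $n$ has length $N_n$, value $Y_n=V_{N_n}(x(n))$ and final stage cost $\tau_n$. Its first element is applied.

1. *Initialization.* At $n=0$ set $g_0:=\hat\gamma$. For $N=2,3,\dots$ compute a plan with final stage cost $\tau$, and select the first one with $g_0\,\omega(\tau)\le\beta V_N(x_0)$.

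2. *Shortening.* At $n\ge1$ put $Y_n^-:=Y_{n-1}-l_{n-1}$. If $N_{n-1}\ge3$ and $g_{n-1}\omega(\tau_{n-1})\le\beta Y_n^-$, select the previous plan without its first element and set $g_n:=g_{n-1}$.

3. *Renewal.* Otherwise, for $N=2,3,\dots$ compute a plan at $x(n)$ with final stage cost $\tau$. Let $g$ be the smallest of the numbers $g_{n-1},2g_{n-1},4g_{n-1},\dots$ with
$$V_N(x(n))-Y_n^-\le g\,\omega(\tau_{n-1}).\tag{5}$$
Select the first plan with
$$\omega(\tau)\le\tfrac12\,\omega(\tau_{n-1}),\qquad g\,\omega(\tau)\le\beta V_N(x(n)),\tag{6}$$
and set $g_n:=g$.

**Theorem 5.** *Let Assumption 1 hold. For all parameters and all $x_0\in\mathbb X$, every search in Algorithm 4 terminates, and the following statements hold.*

*(i) There is $\kappa\in\mathcal K_\infty$, independent of $x_0$, with $V_\infty(x(m))\le\kappa(V_\infty(x(n)))$ for all $m\ge n$. For all $s,\delta>0$ there is $T$ such that $V_\infty(x_0)\le s$ implies $V_\infty(x(n))\le\delta$ for all $n\ge T$.*

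*(ii) If $\limsup_{r\downarrow0}B(r)/\omega(r)<\infty$, then $g_n$ changes only finitely often. For all $n$ at which $g_n$ has reached its final value,*
$$\overline\alpha\,V^{\rm cl}(n)\le V_{N_n}(x(n))\le V_\infty(x(n)).$$

*(iii) If $B\le\gamma\omega$ for some $\gamma>0$, then $g_n$ changes at most $\max\{0,\lceil\log_2(\gamma/\hat\gamma)\rceil\}$ times, and for all $n\ge0$*
$$V^{\rm cl}(n)\le\Big(1+\frac{1-\overline\alpha}{\overline\alpha}\,\frac{\gamma}{\hat\gamma}\Big)V_{N_n}(x(n)).$$
*In particular, $\hat\gamma\ge\gamma$ gives degree $\overline\alpha$ at all times.*

*(iv) If $\omega(r)=r$ and the problem is cost controllable with constant $\gamma$, then, with $G:=\max\{2,\hat\gamma/\gamma\}$, all horizons satisfy*
$$N_n\le\overline N:=\lceil\gamma\rceil+\left\lceil\frac{\ln\big(4G/(1-\overline\alpha)\big)}{\ln(1/q)}\right\rceil.\tag{7}$$

*Proof.* Write $z_n:=g_n\omega(\tau_n)$.

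*Termination.* Suppose that a renewal starts at time $n\ge1$. The rest of the previous plan has length at least one, value $Y_n^-$ and final stage cost $\tau_{n-1}$. Either its length is one, so that $Y_n^-=\tau_{n-1}$, or the cost test in Step 2 has failed. Together with (2), this yields
$$V_1(x(n))\le Y_n^-\le\max\{\tau_{n-1},z_{n-1}/\beta\},\tag{8}$$
$$V_\infty(x(n))\le Y_n^--\tau_{n-1}+B(\tau_{n-1}).\tag{9}$$

If $\tau_{n-1}=0$, then $V_\infty(x(n))=0$, and $N=2$ is accepted with $g=g_{n-1}$.

If $\tau_{n-1}>0$, the trial values $g$ exist and are bounded in $N$, because $V_N(x(n))\le V_\infty(x(n))<\infty$. For the same reason, (2) shows that $\tau\to0$ as $N\to\infty$. Hence (6) holds for large $N$ if $V_2(x(n))>0$, and it holds for $N=2$ if $V_2(x(n))=0$. The same argument applies to Step 1.

By construction,
$$\tau_n\le Y_n,\qquad z_n\le\beta Y_n\qquad\text{for all }n.\tag{10}$$
Shortening leaves $\tau_n$ and $z_n$ unchanged. There are infinitely many renewals, since plans are finite, and each at least halves $\omega(\tau_n)$. Finally, if a trial value $g$ exceeds $g_{n-1}$, then $g/2$ violates (5). By (9),
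$$g>g_{n-1}\quad\Longrightarrow\quad\tfrac12\,g\,\omega(\tau_{n-1})<B(\tau_{n-1}).\tag{11}$$

*Statements (ii) and (iii).* Put $d_m:=Y_m-Y_m^-$, which vanishes in shortening steps. For $K>n$,
$$\sum_{j=n}^{K-1}l_j=Y_n-Y_K+\sum_{m=n+1}^{K}d_m.\tag{12}$$
If $m$ is the $i$-th renewal time after $n$, then $\omega(\tau_{m-1})\le2^{1-i}\omega(\tau_n)$. Suppose that some $c>0$ satisfies $d_m\le c\,\omega(\tau_{m-1})$ at all these times. Then (12) and (10) give
$$V^{\rm cl}(n)\le Y_n+2c\,\omega(\tau_n)\le(1+2\beta c/g_n)\,Y_n.\tag{13}$$

In case (iii), (9) allows $c=\gamma$, and the estimate follows from $g_n\ge\hat\gamma$. By (11), a change of $g_n$ requires $g_{n-1}<\gamma$. Each change at least doubles the value, which bounds the number of changes as claimed.

In case (ii), there is $\gamma$ with $B\le\gamma\omega$ near zero. Since $\tau_n\to0$, the preceding argument applies for all large $n$, so $g_n$ is eventually constant. Once it is, (5) allows $c=g_n$ in (13). The claim follows from $1+2\beta=1/\overline\alpha$.

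*Statement (i).* At a renewal time $m$, (6) and (11) imply
$$z_m\le\max\{z_{m-1}/2,\ B(\tau_{m-1})\}.\tag{14}$$
Fix $n$ and let $s:=V_\infty(x(n))$. By (10) and (14), we have $\tau_m\le s$ and $z_m\le\max\{\beta s,B(s)\}$ for all $m\ge n$. At renewal times $m>n$, (8) and (9) therefore give
$$Y_m\le s+(1+1/\beta)B(s).$$
This bound also holds for $m=n$ and is preserved by shortening. Now (2) yields
$$V_\infty(x(m))\le\kappa(s):=s+(2+1/\beta)B(s)\qquad\text{for all }m\ge n.$$

For attractivity, let $V_\infty(x_0)\le s$ and $\delta>0$. Put $n_0=0$ and let $n_1<n_2<\dots$ be the renewal times. Define
$$t_j:=\omega^{-1}(2^{-j}\omega(s)),\qquad\zeta_0:=\beta s,\qquad\zeta_{j+1}:=\max\{\zeta_j/2,B(t_j)\}.$$
Both sequences tend to zero. By (6), (10) and (14), $\tau_{n_j}\le t_j$ and $z_{n_j}\le\zeta_j$.

Choose $\eta>0$ with $\kappa(B(\eta))\le\delta$, and then $j$ with $\max\{t_j,\zeta_j/\beta\}\le\eta$. Neither choice depends on $x_0$. By (8), the first time $n^*$ with $V_1(x(n^*))\le\eta$ satisfies $n^*\le n_{j+1}$. Every earlier step costs more than $\eta$, and the cost incurred along a plan is at most its value. Thus
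$$n^*\eta\le\sum_{i=0}^{j}Y_{n_i}\le(j+1)\kappa(s).$$
For $n\ge n^*$ we have $V_\infty(x(n))\le\kappa(B(\eta))\le\delta$. So $T=(j+1)\kappa(s)/\eta$ suffices.

*Statement (iv).* Shortening reduces the horizon, so we only need to bound the searches. By (11), all $g_n$ and all trial values are at most $G\gamma$. Let $k\ge1$ be the second summand in (7). Since $1+G/\beta\le2G/(1-\overline\alpha)$, we have
$$q^k(1+G/\beta)\le\tfrac12.\tag{15}$$

Consider a search at $x=x(n)$. By (2) and (3), the final stage costs for the horizons $k+1,\dots,k+\lceil\gamma\rceil$ sum to at most $q^kV_\infty(x)$. One of these horizons $N$ therefore has $\tau\le q^kV_\infty(x)/\gamma$. By (15) and (3),
$$g\tau\le Gq^kV_\infty(x)\le\beta(1-q^k)V_\infty(x)\le\beta V_N(x).$$
This settles $n=0$. For $n\ge1$, (8) and (9) also give
$$V_\infty(x)\le z_{n-1}/\beta+\gamma\tau_{n-1}\le(1+G/\beta)\,\gamma\tau_{n-1},$$
so $\tau\le\tau_{n-1}/2$ by (15). Hence the search stops no later than $N\le\overline N$. ∎

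Recall that $V_1\le V_\infty\le B\circ V_1$. If $V_1$ lies between two $\mathcal K_\infty$ functions of the distance to an equilibrium, statement (i) is thus uniform global asymptotic stability of that equilibrium.

With the default parameters, all four statements apply to every cost controllable problem, and
$$\overline N\le\gamma\ln\frac{8e}{1-\overline\alpha}+2.$$
For comparison, the formula in [7, Theorem 5.4] with $\gamma_i\equiv\gamma$ certifies degree $\overline\alpha$ for standard NMPC only if $q^{N-1}\le(1-\overline\alpha)/(\gamma-\overline\alpha)$. This requires a horizon of order $\gamma\ln\gamma$. The multistep feedback of [7] removes the factor $\ln\gamma$, but needs $\gamma$ to set its horizon. Algorithm 4 attains the same order without this information.

## 4. Limits of Adaptation Strategies

Algorithm 4 has memory, may need a transient to reach $\overline\alpha$, and uses a majorant $\omega$ in statement (ii). We now show that none of these features can be removed in general.

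In this section $\mathbb U=\{0,1\}$, $\mathbb X$ is the set of finite binary words, and $x_0$ is the empty word. A *problem* is a pair $(f,l)$ on these sets.

**Definition 6.** A *finite horizon controller* for a set $\mathcal P$ of problems assigns to each $P\in\mathcal P$ controls $u(n)$ and horizons $N_n\in\mathbb N$, subject to the following condition for every $n$. Suppose $P'\in\mathcal P$ agrees with $P$ at all states reachable from some $x(j)$, $j\le n$, in fewer than $N_j$ steps. Then $P'$ is assigned the same $u(j)$ and $N_j$ for $j\le n$. The controller is *static* if $x(m)=x(n)$ implies $u(m)=u(n)$.

Here $N_n$ is the longest lookahead used at time $n$. Memory and computation are unrestricted, and the controls need not come from plans. Algorithm 4 is such a controller if ties between plans are broken lexicographically.

In a *tree problem*, $f(y,u)$ appends the letter $u$ to $y$, and $l(y,u)=l(y)$. We write $|y|$ for the length of $y$ and count $y$ among its own extensions. The *sibling* of a nonempty word differs from it in the last letter only. Put $D_n:=\max_{j\le n}(j+N_j)$. Our proofs are adversary arguments, as is usual for online algorithms, and rest on the following consequence of Definition 6.

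> (∗) Changing a tree problem within $\mathcal P$, and only at words of length at least $D_n$, does not affect $u(j)$ or $N_j$ for $j\le n$.

### 4.1. Linear Bounds

**Theorem 7.** *Let $\gamma>1$ and $q=1-1/\gamma$.*

*(i) Suppose a finite horizon controller for the problems with constant $\gamma$ uses only horizons $N_n\le H$. Then on one of these problems $0<V_\infty(x(n))\le(1-q^H)V^{\rm cl}(n)<\infty$ for all $n$.*

*(ii) Consider a finite horizon controller for all cost controllable problems. Let $H$ be its first horizon on the tree problem $l(y)=q^{|y|}$. For every $M\in\mathbb N$ there is a problem with constant $\gamma+M$ on which*
$$V^{\rm cl}(0)\ge\big(1+Mq^{H-1}/\gamma\big)V_\infty(x_0)>0.$$

*(iii) If the controller in (ii) is static, there is a cost controllable problem with $V_1(x_0)=1$ on which the closed loop returns to $x_0$ infinitely often.*

*Proof.* (i) Let $P_0$ be the tree problem $l(y)=q^{|y|}$. Given $P_n$, run the controller through time $n$. Obtain $P_{n+1}$ by setting $l=0$ on all words of length at least $n+H$ that extend the sibling of $x(n+1)$.

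In each $P_n$, and in the pointwise limit $P_\infty$, every word $y$ costs $q^{|y|}$ or zero, and extensions of words of zero cost have zero cost. So all these problems have constant $\gamma$. By (∗), the runs on $P_n$ and $P_\infty$ agree through time $n$. On $P_\infty$ we therefore have $l_n=q^n$ and $V^{\rm cl}(n)=\gamma q^n$. A path from $x(n)$ through the sibling of $x(n+1)$ costs only $\gamma q^n(1-q^H)$.

(ii) Modify $P_0$ at the words of length at least $H$. Put $l(y)=q^{H-1}$ if $y$ extends $x(1)$ and $|y|<H+M$, and $l(y)=0$ otherwise. The new problem has constant $\gamma+M$, and $u(0)$ is unchanged by (∗). Hence $V^{\rm cl}(0)=V_\infty(x_0)+Mq^{H-1}$, where $V_\infty(x_0)=\sum_{k<H}q^k\le\gamma$.

(iii) Start from $P_0$ and redefine $f(y,u):=x_0$ for the words $y$ of length $H$ that extend $x(1)$. The sibling of $x(1)$ still gives $V_\infty(x_0)\le\gamma$. Extensions of $x(1)$ of length at most $H$ have $V_\infty\le2\gamma$ and $l\ge q^H$. All other words have $V_\infty\le\gamma l$. So the problem is cost controllable, and $u(0)$ is unchanged by (∗). Consequently $x(H+1)=x_0$, and a static controller repeats this cycle forever. ∎

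By (ii), the worst case cost ratio of every finite horizon controller grows at least linearly with the controllability constant. In particular, no positive degree can be guaranteed at time zero when that constant is unknown. Theorem 5(iii) thus has the optimal order. The horizons are nearly optimal as well.

**Corollary 8.** *Suppose a finite horizon controller has degree $\overline\alpha$ at all large times on every cost controllable problem. Suppose also that*
$$V^{\rm cl}(0)\le\Big(1+\frac{1-\overline\alpha}{\overline\alpha}\,\frac{\gamma'}{\hat\gamma}\Big)V_\infty(x_0)$$
*for every $\gamma'>1$ and every problem with constant $\gamma'$. Then, for each $\gamma>1$, the supremum $H$ of its horizons on the problems with constant $\gamma$ satisfies*
$$H\ge\overline N-\gamma\ln(8e/\overline\alpha)-2.$$
*For $\overline\alpha\ge1/2$ this gives $H\ge\overline N-4\gamma-2$.*

*Proof.* We may assume $H<\infty$. Theorem 7(i) gives $q^H\le1-\overline\alpha$. Letting $M\to\infty$ in Theorem 7(ii) gives $q^H\le(1-\overline\alpha)\gamma/(\overline\alpha\hat\gamma)$. Together these imply $q^H\le2(1-\overline\alpha)/(\overline\alpha G)$. Comparison with (7) yields
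$$\overline N-H\le\gamma+2+\frac{\ln(8/\overline\alpha)}{\ln(1/q)}\le\gamma\ln(8e/\overline\alpha)+2.\qquad∎$$

### 4.2. Nonlinear Bounds

Let $\mathcal B\subset\mathcal K_\infty$ be a nonempty set of functions with $B(r)\ge2r$. Denote by $\mathcal P(\mathcal B)$ the problems that satisfy Assumption 1 with some $B\in\mathcal B$. The next result identifies the prior knowledge that is needed for a performance guarantee.

**Theorem 9.** *For each $\overline\alpha\in(0,1)$, the following are equivalent.*

*(a) Some finite horizon controller has degree $\overline\alpha$ at all large times on every problem in $\mathcal P(\mathcal B)$.*

*(b) There is $\omega\in\mathcal K_\infty$ with $\limsup_{r\downarrow0}B(r)/\omega(r)<\infty$ for every $B\in\mathcal B$.*

*Moreover, if $\mathcal B$ contains all $B\in\mathcal K_\infty$ with $B(r)\ge2r$, then every finite horizon controller for $\mathcal P(\mathcal B)$ has $V^{\rm cl}(0)=\infty$ on some problem.*

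*Proof.* Theorem 5(ii) shows that (b) implies (a). The other two claims use one construction, carried out for a given controller.

*Construction.* Let $P_0$ be the tree problem $l(y)=2^{-|y|}$. Given $P_k\in\mathcal P(\mathcal B)$, run the controller on it. Choose a time $n_k$ and an integer $M_k\ge1$, where $n_k\ge D_{n_{k-1}}+M_{k-1}$ if $k\ge1$. Inductively, this restriction and (∗) ensure that the cost halves with every letter appended to $x(n_k)$. Put
$$D:=D_{n_k},\qquad s_k:=l(x(n_k)),\qquad r_k:=s_k2^{-(D-1-n_k)}.$$
Obtain $P_{k+1}$ by setting
$$l(y):=r_k\,2^{-\max\{0,\ |y|-D-M_k+1\}}$$
for all extensions $y$ of $x(n_k+1)$ with $|y|\ge D$. This inserts $M_k$ stages of cost $r_k$ into every path from $x(n_k+1)$. The total cost of such a path rises from $s_k$ to $s_k+M_kr_k$.

No cost decreases, and the sibling of $x(n_k+1)$ still offers the old value. Hence $l$ and $V_\infty$ are unchanged at all words that do not extend $x(n_k+1)$. By induction, every word $y$ satisfies in $P_m$
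$$V_\infty(y)=2l(y)\qquad\text{or}\qquad l(y)\ge r_k,\ \ V_\infty(y)\le s_k+M_kr_k\ \text{ for some }k<m.\tag{16}$$

Suppose all $P_k$ lie in $\mathcal P(\mathcal B)$, and let $P_\infty$ be their pointwise limit. By (∗), all steps from the $k$-th on alter only extensions of $x(n_k+1)$ of length at least $D_{n_k}$. The sibling argument then shows that $P_\infty$ and $P_k$ have the same $l$ and $V_\infty$ at words of length at most $n_k$. So (16) also holds for $m=\infty$.

If moreover $P_\infty\in\mathcal P(\mathcal B)$, then by (∗) its closed loop passes through every $x(n_k+1)$. The inserted stages occupy disjoint time intervals, so
$$V_\infty(x(n_k))=2s_k,\qquad V^{\rm cl}(n_k)\ge\sum_{i\ge k}M_ir_i.\tag{17}$$

*Infinite cost.* Take $M_k:=\lceil1/((k+1)r_k)\rceil$. By (16), every $P_m$ with finite $m$ is cost controllable, so the construction continues. Since $r_{k+1}\le s_{k+1}\le r_k/2$, we have
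$$s_k+M_kr_k\le b_k:=2^{1-k}+\frac1{k+1}.$$
Both $r_k$ and $b_k$ decrease strictly to zero. Hence there is $B\in\mathcal K_\infty$ with $B(r)\ge2r$ and $B(r_k)\ge b_k$ for all $k$. By (16), $P_\infty$ satisfies Assumption 1 with this $B$. By (17), its closed loop cost is infinite.

*(a) implies (b).* Take a controller as in (a) and an integer $C>2/\overline\alpha$. Let $\mathcal Q$ be the set of problems in $\mathcal P(\mathcal B)$ that arise after finitely many steps of the construction. It is countable, because each step is specified by two integers.

For $P\in\mathcal Q$ and large $n$, let $s(n)$ and $r(n)$ be the values that result from choosing the time $n$ in the next step. Both sequences are positive, nonincreasing and tend to zero. For small $r>0$ define
$$\phi_P(r):=(C+1)s(n)\qquad\text{if }r(n+1)<r\le r(n).$$
Then $\phi_P(r)\to0$ as $r\downarrow0$.

We apply the classical diagonal argument to these functions, enumerated as $\phi_1,\phi_2,\dots$ Choose $\rho_1>\rho_2>\dots\to0$ such that $\phi_1,\dots,\phi_i$ are defined and at most $2^{-i}$ on $(0,\rho_i]$. Take $\omega\in\mathcal K_\infty$ with $\omega(\rho_{i+1})=2^{-i}$ for all $i$. Then each $\phi_P$ is bounded by $\omega$ near zero.

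We claim that each $B\in\mathcal B$ is bounded by $\omega$ near zero, which gives (b). Suppose some $B$ is not. Then, for every $P\in\mathcal Q$, there are arbitrarily large $n$ with $B(r(n))\ge(C+1)s(n)$. Otherwise the monotonicity of $B$ would give $B\le\phi_P\le\omega$ near zero.

Run the construction with such times $n_k$ and with the integers $M_k:=Cs_k/r_k$. By (16), every $P_m$ satisfies Assumption 1 with this $B$. So the construction continues, and $P_\infty$ satisfies the same bound. But (17) gives
$$\overline\alpha\,V^{\rm cl}(n_k)\ge\overline\alpha\,Cs_k>2s_k=V_\infty(x(n_k))\qquad\text{for all }k,$$
which contradicts (a). ∎

Condition (b) is mild. For instance, a function with $\omega(r)=1/\ln(1/r)$ near zero covers all bounds $B(r)=O(r^p)$, $p>0$, at once.

## 5. Examples

The first example shows that Assumption 6 cannot simply be deleted from [15, Theorem 7].

**Example 10.** Let $\gamma>4$ and $\overline\alpha\in(0,1)$. Put $\varepsilon:=1-\overline\alpha$ and $s:=\min\{1,(\gamma-4)\varepsilon\}$, and choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{2\varepsilon,1\}$. The system has an absorbing state $x^*$ of zero cost and, for $k\in\mathbb N_0$, the following states.

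| State | Stage cost | Successors |
|---|---|---|
| $a_k$ | $s^k$ | $b_k$ or $d_k$ |
| $b_k$ | $\varepsilon s^k$ | $c_k$ |
| $c_k$ | $\varepsilon s^k$ | $a_{k+1}$ |
| $d_k$ | $\varepsilon's^k$ | $x^*$ |

For $3\le N\le\infty$, the optimal move at $a_k$ leads to $d_k$, and $V_N(a_k)=(1+\varepsilon')s^k$. The ratio $V_\infty/V_1$ is largest at $b_k$, where it equals
$$2+s(1+\varepsilon')/\varepsilon\le4+s/\varepsilon\le\gamma.$$
So the problem is cost controllable with constant $\gamma$. For $N\ge5$ we have $V_N=V_\infty$, and (4) holds at every state.

At $a_k$, however, the horizon $N=2$ leads to $b_k$. It also passes (4), because $V_2(a_k)-V_2(b_k)=\overline\alpha s^k$. Start at $a_0$ and always select the shortest horizon $N\ge2$ that passes. Then all horizons are at most five, and $V^{\rm cl}(0)=(1+2\varepsilon)\sum_ks^k$. Therefore
$$\frac{V_\infty(a_0)}{V^{\rm cl}(0)}\le1-s=\max\{0,\ 1-(\gamma-4)(1-\overline\alpha)\}.$$
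Proposition 3 is thus sharp up to replacing $\gamma$ by $\gamma-4$. For $s=1$ the index $k$ can be dropped, which gives a system with five states and a periodic closed loop. Algorithm 4 stabilizes the same system by Theorem 5.

The second example shows that unbounded horizons are needed under Assumption 1.

**Example 11.** Let $\mathbb X=\mathbb U=\mathbb R$, $f(x,u)=x+u$ and $l(x,u)=x^2+|u|$. The control $u=-x$ shows that Assumption 1 holds with $B(r)=r+\sqrt r$.

By convexity of the square, the cost of any sequence $u$ on horizon $N$ exceeds that of the zero sequence by at least $(1-2N|x|)\sum_k|u(k)|$. If the horizons are bounded by $N^\star$, every $x$ with $|x|<1/(2N^\star)$ is therefore an equilibrium of the closed loop. No scheme that applies plans of bounded length is asymptotically stabilizing, and [15, Theorem 7] cannot apply at the nonzero states in this interval.

Algorithm 4 globally asymptotically stabilizes the origin for all parameters. With the default parameters its cost is finite, since (9) and (12) give
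$$V^{\rm cl}(0)\le Y_0+\sum_{j\ge0}B(2^{-j}\tau_0)<\infty.$$
With $\omega=B$ and $\hat\gamma=1$, it has degree $\overline\alpha$ at all times.

## 6. Conclusion

Under Assumption 1, horizon adaptation achieves global asymptotic stability without knowledge of the controllability bound. A majorant of its growth at zero is sufficient for reaching a prescribed degree of suboptimality in finite time, and necessary in the sense of Theorem 9. For linear bounds, the transient loss has the optimal order and the horizons are optimal up to the additive term in Corollary 8.

These results concern nominal dynamics and globally optimal plans. The lower bounds are worst case statements over general systems, so structured classes may allow more. Disturbances, inexact optimization and stage costs that are only detectable remain to be treated.
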